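\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\Wht}{\mathcal{W}}
\newcommand{\Met}{\mathfrak{M}}
\newcommand{\Orbit}{\mathfrak{O}}
\newcommand{\Leb}{\mathrm{L}}
\newcommand{\Orth}{\mathrm{O}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\SWass}{\operatorname{SW}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{From Two Strips to Affine Classes: \\
A Short Proof of Injectivity for the Whitened Radon--CDT}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{From Two Strips to Affine Classes}
\institute{}
\maketitle

\begin{abstract}
Sonis, Bresch, and Kutyniok showed that a planar probability measure
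with finite second moments and invertible covariance is determined,
up to an affine map, by the orthogonal orbit of its whitened Radon
cumulative distribution transform.
Their argument rests on the uniqueness theorem for Fourier transforms.
We give a short, self-contained proof from Archimedes' theorem on
spherical zones.
Twice the indicator of a strip, minus the indicator of a strip twice
as wide, averages to a nonnegative bump function with compact support.
Measures with equal projections therefore have equal mollifications.
The metric on affine classes follows from a single coupling estimate,
and both results extend to higher dimensions.
\end{abstract}

\section{Introduction}

The \emph{Radon cumulative distribution transform} (R-CDT) describes
a planar probability measure by the quantile functions of its
projections onto lines \cite{kolouri}.
The $\Leb^2$-distance between two such descriptions is the sliced
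Wasserstein distance \cite{bonneel}.
Normalizing the projections and aggregating over directions produces
features that are unchanged by affine maps \cite{beckmann}.

Sonis, Bresch, and Kutyniok \cite{sonis} observed that this aggregation
can merge different affine classes.
They proposed to whiten the measure first and to keep the whole
orthogonal orbit of the resulting \emph{whitened R-CDT} (WR-CDT).
Their main theorem \cite[Thm.~1]{sonis} says that two measures have
the same orbit exactly when they are affinely equivalent.
The difficulty lies in the Cram\'er--Wold theorem \cite{cramer},
by which projections determine a measure.
In \cite{sonis}, it is derived from the Fourier slice theorem and
the uniqueness of Fourier transforms.
Known proofs without Fourier transforms use Gaussian calculations
\cite{walther} or powers of the Laplacian \cite{lyons}.

We prove the theorem under its original hypotheses without any of
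these tools.
By Archimedes' theorem, a suitable random strip of scale $r$ contains
a point at distance $s\ge r$ from its center with probability exactly
$r/s$. The identity $2\cdot\frac1s-\frac2s=0$ then turns two concentric
strips into a mollifier, and this is the whole inversion step.
The group-theoretic part reduces to one description of the orbit:
it consists of the R-CDTs of the whitened members of the affine class.
No result of \cite{sonis} is used.

\section{Background and Earlier Uniqueness Proofs}

All measures are finite, nonnegative Borel measures,
and $T_\#\mu\coloneqq\mu\circ T^{-1}$ is the pushforward.
We keep the notation of \cite{sonis} where possible.
Let $\Prob_2(\R^d)$ be the set of probability measures with finite
second moments.
For $\mu\in\Prob_2(\R^d)$, write $m_\mu$ for the \emph{mean} and
$\Sigma_\mu$ for the \emph{covariance matrix}, and put
\begin{equation*}
    \Prob_2^*(\R^d)\coloneqq\{\mu\in\Prob_2(\R^d)\mid\Sigma_\mu\succ0\}.
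\end{equation*}
The uniform probability measure on the unit circle is $u_{\Sph^1}$.

\subsection{Radon Projections and the R-CDT}

The \emph{Radon projection} of a planar measure $\mu$ in direction
$\theta\in\Sph^1$ is
$\Rad_\theta[\mu]\coloneqq\langle\cdot,\theta\rangle_\#\mu$.
Fix an atomless probability measure $\rho$ on $\R$.
For $\eta\in\Prob_2(\R)$ with distribution function $F_\eta$,
the \emph{cumulative distribution transform} is
$Q_\eta(t)\coloneqq\inf\{s\in\R\mid F_\eta(s)>F_\rho(t)\}$.
Since $F_\rho$ is uniformly distributed under $\rho$,
the quantile transformation gives
\begin{equation}
    \label{eq: push}
    (Q_\eta)_\#\rho=\eta.
\end{equation}
The R-CDT of $\mu\in\Prob_2(\R^2)$ is
\begin{equation*}
    Q[\mu](t,\theta)\coloneqq Q_{\Rad_\theta[\mu]}(t),
    \qquad
    Q[\mu]\in\Met\coloneqq\Leb^2_{\rho\otimes u_{\Sph^1}}(\R\times\Sph^1).
\end{equation*}
It is jointly measurable, because $Q[\mu](t,\theta)<s$ is equivalent to
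$\mu(\{x\mid\langle x,\theta\rangle<s\})>F_\rho(t)$,
and it is square integrable by \eqref{eq: push}.

The orthogonal group $\Orth_2(\R)$ preserves $u_{\Sph^1}$,
so it acts isometrically on $\Met$ through
$(O\cdot X)(t,\theta)\coloneqq X(t,O^\top\theta)$.
We write $\Orbit(X)\coloneqq\{O\cdot X\mid O\in\Orth_2(\R)\}$
for the \emph{orbit} of $X$.
From $\langle Ox,\theta\rangle=\langle x,O^\top\theta\rangle$ we get
\begin{equation}
    \label{eq: equivariance}
    O\cdot Q[\mu]=Q[O_\#\mu].
\end{equation}

\subsection{Recovering a Measure from Its Projections}
\label{sec: earlier}

Our argument follows the classical \emph{convolution--backprojection}
scheme \cite{natterer,ournycheva}: one writes a mollifier as an average
of functions that each depend on a single projection.
The work lies in finding and verifying such a representation.
The smoothing proof of Fourier uniqueness obtains one by computing the
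Fourier transform of a Gaussian.
Walther \cite{walther} combines Gaussian averages of half-spaces at
several scales so that their slowly decaying tails cancel,
which takes a page and a half of calculation, as noted in \cite{lyons}.
Nievergelt \cite{nievergelt}, working with continuous functions of
compact support, represents the indicator of the unit disc by a singular
profile, equal to $1-|t|/\sqrt{t^2-1}$ for $|t|>1$,
which solves an Abel integral equation \cite[Thm.~1.3]{ournycheva}.
Lyons and Zumbrun \cite{lyons} take another route.
They recover average distances from Crofton's measure and,
for planar measures, pass to $\R^3$ and apply the Laplacian twice
by means of Green's identity.

We borrow the cancellation between scales from \cite{walther} and the
passage to $\R^3$ from \cite{lyons}.
Applying Archimedes' theorem to planar strips goes back to the solution
of the plank problem for the disc by Moese and Tarski \cite{tarski}.
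The fact that slabs of one width average to a Newtonian potential
appears in \cite[Lem.~2.3]{ghomi}.
What we add is the two-strip identity \eqref{eq: bump} as a proof of
uniqueness, which we have not seen elsewhere.
It is a step-function solution of the general kernel equation
\cite[Eq.~(1.5)]{ournycheva} for planes in $\R^3$.
Its tails cancel exactly, so there is no oscillatory or singular
integral to evaluate and no decay to estimate.

\section{Whitened Members of an Affine Class}

The \emph{affine class} of $\mu\in\Prob_2^*(\R^2)$ is
\begin{equation*}
    [\mu]\coloneqq\{(A\cdot+y)_\#\mu\mid A\in\GL_2(\R),\ y\in\R^2\}.
\end{equation*}
By linearity of the integral, $(A\cdot+y)_\#\mu$ has mean $Am_\mu+y$
and covariance $A\Sigma_\mu A^\top\succ0$.
Since invertible affine maps form a group,
the classes partition $\Prob_2^*(\R^2)$.
Call a measure \emph{whitened} if it has mean $0$ and covariance $I_2$.
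One whitened member of $[\mu]$, and the WR-CDT of $\mu$, are given by
\begin{equation*}
    \Wht[\mu]\coloneqq\bigl(\Sigma_\mu^{-1/2}(\,\cdot-m_\mu)\bigr)_\#\mu,
    \qquad
    X_\mu\coloneqq Q[\Wht[\mu]].
\end{equation*}
In \cite{sonis}, each slice $X_\mu(\cdot,\theta)$ is also standardized.
This changes nothing, as it already has mean $0$ and variance
$\theta^\top I_2\theta=1$ by \eqref{eq: push}.

\begin{lemma}
    \label{lem: orbit}
    For $\mu\in\Prob_2^*(\R^2)$, we have
    $\Orbit(X_\mu)=\{Q[\lambda]\mid\lambda\in[\mu]\text{ is whitened}\}$.
\end{lemma}
\begin{proof}
    The members of $[\mu]=[\Wht[\mu]]$ are the measures
    $(A\cdot+y)_\#\Wht[\mu]$ with $A$ invertible.
    Such a measure has mean $y$ and covariance $AA^\top$,
    so it is whitened exactly when $y=0$ and $A\in\Orth_2(\R)$.
    Now apply \eqref{eq: equivariance}.
    \qed
\end{proof}

\section{Characterization of Affine Classes by Two Strips}

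Let $\Theta$ and $H$ be independent and uniformly distributed on
$\Sph^1$ and $[-1,1]$, respectively.
Define a random planar vector and a step function by
\begin{equation*}
    V\coloneqq\sqrt{1-H^2}\,\Theta,
    \qquad
    w\coloneqq2\cdot\mathbf 1_{[-1,1]}-\mathbf 1_{[-2,2]}.
\end{equation*}
Thus $z\mapsto w(\langle z,V\rangle)$ is twice the indicator of a strip
with normal $\Theta$, minus the indicator of the concentric strip of
double width.

\begin{lemma}
    \label{lem: strips}
    For every $z\in\R^2$,
    \begin{equation}
        \label{eq: bump}
        k(z)\coloneqq\EE\,w(\langle z,V\rangle)=
        \begin{cases}
            1, & \|z\|\le1,\\
            2/\|z\|-1, & 1\le\|z\|\le2,\\
            0, & \|z\|\ge2.
        \end{cases}
    \end{equation}
    In particular, $k\ge0$ and $0<\int_{\R^2}k(z)\dd z<\infty$.
\end{lemma}
\begin{proof}
    The point $(V,H)$ is uniformly distributed on the sphere $\Sph^2$.
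    This is Archimedes' theorem: the map
    $(\theta,h)\mapsto(\sqrt{1-h^2}\,\theta,h)$ preserves area,
    because its two partial derivatives are orthogonal and have lengths
    $\sqrt{1-h^2}$ and $1/\sqrt{1-h^2}$.
    By rotation invariance,
    $\langle z,V\rangle=\langle(z,0),(V,H)\rangle$ has the law of $\|z\|H$.
    Hence, for $z\ne0$,
    \begin{equation*}
        k(z)
        =2\,\PP\bigl(\|z\||H|\le1\bigr)-\PP\bigl(\|z\||H|\le2\bigr)
        =2\min\bigl\{1,\tfrac1{\|z\|}\bigr\}-\min\bigl\{1,\tfrac2{\|z\|}\bigr\}.
    \end{equation*}
    Together with $k(0)=w(0)=1$, this is \eqref{eq: bump}.
    \qed
\end{proof}

Mollifying with $k$ gives the planar Cram\'er--Wold theorem.
A null set of exceptional directions needs no separate treatment,
since we only average over directions.

\begin{proposition}
    \label{prop: unique}
    Let $\mu,\nu$ be finite measures on $\R^2$ with
    $\Rad_\theta[\mu]=\Rad_\theta[\nu]$ for $u_{\Sph^1}$-almost every
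    $\theta$. Then $\mu=\nu$.
\end{proposition}
\begin{proof}
    Fix $a\in\R^2$ and $\varepsilon>0$.
    For given $(\Theta,H)$, the bounded Borel function
    $x\mapsto w(\langle a-x,V\rangle/\varepsilon)$ depends on $x$ only
    through $\langle x,\Theta\rangle$.
    Almost surely, it therefore has the same integral under $\mu$ and $\nu$.
    Taking expectations and using Fubini's theorem, we obtain
    \begin{equation*}
        \int_{\R^2}k\Bigl(\frac{a-x}{\varepsilon}\Bigr)\dd\mu(x)
        =\int_{\R^2}k\Bigl(\frac{a-x}{\varepsilon}\Bigr)\dd\nu(x).
    \end{equation*}
    Let $f$ be bounded and continuous.
    Multiply by $\varepsilon^{-2}f(a)$, integrate over $a$,
    and substitute $a=x+\varepsilon z$.
    As $k$ is integrable by Lem.~\ref{lem: strips}, this yields
    \begin{equation*}
        \iint f(x+\varepsilon z)\,k(z)\dd z\dd\mu(x)
        =\iint f(x+\varepsilon z)\,k(z)\dd z\dd\nu(x).
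    \end{equation*}
    Let $\varepsilon\to0$ by dominated convergence and divide by $\int k>0$.
    Then $\int f\dd\mu=\int f\dd\nu$ for all such $f$, so $\mu=\nu$.
    \qed
\end{proof}

We can now prove the main theorem of \cite{sonis}.

\begin{theorem}
    \label{thm: main}
    Let $\mu,\nu\in\Prob_2^*(\R^2)$.
    Then $\Orbit(X_\mu)=\Orbit(X_\nu)$ if and only if $\nu\in[\mu]$.
\end{theorem}
\begin{proof}
    For ``$\Leftarrow$'': by Lem.~\ref{lem: orbit},
    the orbit $\Orbit(X_\mu)$ depends only on $[\mu]$.

    For ``$\Rightarrow$'': since $X_\nu\in\Orbit(X_\mu)$,
    Lem.~\ref{lem: orbit} provides $\lambda\in[\mu]$ with
    $Q[\lambda]=Q[\Wht[\nu]]$ in $\Met$.
    By Fubini's theorem, for almost every $\theta$, the slices
    $Q[\lambda](\cdot,\theta)$ and $Q[\Wht[\nu]](\cdot,\theta)$ agree
    $\rho$-almost everywhere, and then
    $\Rad_\theta[\lambda]=\Rad_\theta[\Wht[\nu]]$ by \eqref{eq: push}.
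    Prop.~\ref{prop: unique} gives $\lambda=\Wht[\nu]$.
    The classes $[\mu]$ and $[\nu]$ thus meet, so they coincide.
    \qed
\end{proof}

\section{The Metric on Affine Classes}

We next recover the metric and the margins of \cite[§~5]{sonis}.
Since the action is isometric, the distance between the orbits of
$X,Y\in\Met$ is
\begin{equation*}
    D(X,Y)\coloneqq\inf_{X'\in\Orbit(X),\,Y'\in\Orbit(Y)}\|X'-Y'\|_\Met
    =\inf_{O\in\Orth_2(\R)}\|X-O\cdot Y\|_\Met.
\end{equation*}
It is symmetric, vanishes on the diagonal, and depends only on the two
orbits. It satisfies the triangle inequality because
\begin{equation*}
    \|X-(OO')\cdot Z\|_\Met\le\|X-O\cdot Y\|_\Met+\|Y-O'\cdot Z\|_\Met.
\end{equation*}
Attainment and definiteness remain to be shown.
For these we use the optimality of the monotone coupling on the line
\cite[Ch.~2]{santambrogio}: if real random variables $U,U'$ on a common
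probability space have laws $\eta,\xi\in\Prob_2(\R)$, then
\begin{equation}
    \label{eq: coupling}
    \int_\R|Q_\eta-Q_\xi|^2\dd\rho\le\EE|U-U'|^2.
\end{equation}
The next lemma is an instance of the usual bound of the sliced
Wasserstein distance by a coupling cost, cf.~\cite[§~5.1]{bonnotte}.

\begin{lemma}
    \label{lem: lipschitz}
    For $\mu\in\Prob_2^*(\R^2)$ and $O,O'\in\Orth_2(\R)$, we have
    \begin{equation*}
        \|O\cdot X_\mu-O'\cdot X_\mu\|_\Met\le\|O-O'\|_\op.
    \end{equation*}
\end{lemma}
\begin{proof}
    Apply \eqref{eq: coupling} to $\langle\cdot,\theta\rangle$ and
    $\langle\cdot,\theta'\rangle$ under $\Wht[\mu]$,
    where $\theta,\theta'\in\Sph^1$. This gives
    \begin{equation}
        \label{eq: lipschitz}
        \|X_\mu(\cdot,\theta)-X_\mu(\cdot,\theta')\|_{\Leb^2_\rho}^2
        \le\int_{\R^2}\langle x,\theta-\theta'\rangle^2\dd\Wht[\mu](x)
        =\|\theta-\theta'\|^2.
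    \end{equation}
    Insert the directions $O^\top\theta$ and $(O')^\top\theta$,
    and integrate over $\theta$.
    \qed
\end{proof}

\begin{theorem}
    \label{thm: metric}
    The function $d_{\mathcal A}([\mu],[\nu])\coloneqq D(X_\mu,X_\nu)$
    is a metric on the set $\mathcal A$ of affine classes in
    $\Prob_2^*(\R^2)$.
    With the sliced Wasserstein distance
    $\SWass_2(\lambda,\lambda')=\|Q[\lambda]-Q[\lambda']\|_\Met$,
    it is given by
    \begin{equation*}
        d_{\mathcal A}([\mu],[\nu])
        =\min_{O\in\Orth_2(\R)}\SWass_2\bigl(\Wht[\mu],O_\#\Wht[\nu]\bigr).
    \end{equation*}
\end{theorem}
\begin{proof}
    By Lem.~\ref{lem: orbit} and the properties of $D$,
    the function $d_{\mathcal A}$ is a well-defined pseudometric.
    The infimum over $O$ is attained by Lem.~\ref{lem: lipschitz} and
    compactness, and \eqref{eq: equivariance} gives the formula.
    If the minimum is zero, then $\Orbit(X_\mu)=\Orbit(X_\nu)$,
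    so $[\mu]=[\nu]$ by Thm.~\ref{thm: main}.
    \qed
\end{proof}

\begin{corollary}
    Let $\mu_1,\dots,\mu_c\in\Prob_2^*(\R^2)$, $c\ge2$, be pairwise
    affinely inequivalent.
    Then $\gamma\coloneqq\min_{i\ne j}d_{\mathcal A}([\mu_i],[\mu_j])$
    is positive, and
    \begin{equation*}
        D(X,X_{\mu_j})\ge\gamma-D(X,X_{\mu_i})
        \qquad\text{for all }X\in\Met\text{ and }i\ne j.
    \end{equation*}
\end{corollary}
\begin{proof}
    Use Thm.~\ref{thm: metric} and the triangle inequality for $D$.
    \qed
\end{proof}

\begin{remark}
    In \cite[Thm.~2]{sonis}, $D$ is shown to separate all orbits in $\Met$,
    including those that come from no measure.
    Thms.~\ref{thm: main} and~\ref{thm: metric} do not need this,
    and for it we have nothing simpler than the density argument given there.
    The map $O\mapsto O\cdot Y$ is continuous for
    $Y\in C_{\mathrm c}(\R\times\Sph^1)$, hence for all $Y\in\Met$ by
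    density and isometry, so the infimum in $D$ is always attained.
\end{remark}

\begin{remark}
    Thms.~\ref{thm: main} and~\ref{thm: metric} hold in $\R^d$ for every
    $d\ge2$, as anticipated in \cite{sonis}.
    The dimension enters their proofs only through Prop.~\ref{prop: unique}.
    By \eqref{eq: lipschitz}, whitened measures with the same R-CDT have
    equal projections in \emph{every} direction.
    That probability measures $\lambda,\lambda'$ with this property
    coincide follows by induction from the case $d=2$.
    For $d\ge3$, write points as $(x,y)\in\R^2\times\R^{d-2}$.
    For each $\theta\in\Sph^1$, the images of $\lambda$ and $\lambda'$
    under $(x,y)\mapsto(\langle x,\theta\rangle,y)\in\R^{d-1}$ have equal
    projections, so they are equal by the induction hypothesis.
    Hence, for each Borel set $B\subset\R^{d-2}$, the planar measures
    $\lambda(\,\cdot\times B)$ and $\lambda'(\,\cdot\times B)$ have equal
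    projections.
    They agree by Prop.~\ref{prop: unique}, and therefore $\lambda=\lambda'$.
\end{remark}

\section{Conclusion}

The characterization of affine classes by WR-CDT orbits rests on two
elementary facts.
The whitened members of an affine class form one orthogonal orbit,
and a signed sum of two concentric strips averages to a mollifier.
Apart from basic measure theory, the only ingredient is Archimedes'
theorem, which is checked in one line.
One coupling estimate then makes the orbit distance a metric with an
attained minimum.

\begin{thebibliography}{99}

\bibitem{beckmann}
Beckmann, M., Beinert, R., Bresch, J.:
Max-normalized Radon cumulative distribution transform for limited data
classification.
In: SSVM 2025. LNCS, vol.~15667, pp.~241--254. Springer (2025)

\bibitem{bonneel}
Bonneel, N., Rabin, J., Peyr\'e, G., Pfister, H.:
Sliced and Radon Wasserstein barycenters of measures.
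J. Math. Imaging Vis. \textbf{51}, 22--45 (2015)

\bibitem{bonnotte}
Bonnotte, N.:
Unidimensional and Evolution Methods for Optimal Transportation.
Ph.D. thesis, Universit\'e Paris-Sud (2013)

\bibitem{cramer}
Cram\'er, H., Wold, H.:
Some theorems on distribution functions.
J. Lond. Math. Soc. \textbf{s1-11}, 290--294 (1936)

\bibitem{ghomi}
Ghomi, M., Howard, R., Lai, M.:
A converse to the Archimedes sphere theorem.
arXiv:2610.06261 (2026)

\bibitem{kolouri}
Kolouri, S., Park, S.R., Rohde, G.K.:
The Radon cumulative distribution transform and its application to image
classification.
IEEE Trans. Image Process. \textbf{25}, 920--934 (2016)

\bibitem{lyons}
Lyons, R., Zumbrun, K.:
A calculus proof of the Cram\'er--Wold theorem.
Proc. Amer. Math. Soc. \textbf{146}, 1331--1334 (2018)

\bibitem{natterer}
Natterer, F.:
The Mathematics of Computerized Tomography. Wiley (1986)

\bibitem{nievergelt}
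Nievergelt, Y.:
Elementary inversion of Radon's transform.
SIAM Rev. \textbf{28}, 79--84 (1986)

\bibitem{ournycheva}
Ournycheva, E., Rubin, B.:
On Y.~Nievergelt's inversion formula for the Radon transform.
arXiv:0908.0492 (2009)

\bibitem{santambrogio}
Santambrogio, F.:
Optimal Transport for Applied Mathematicians. Birkh\"auser (2015)

\bibitem{sonis}
Sonis, C., Bresch, J., Kutyniok, G.:
From affine transformations to orthogonal orbits:
A Radon--CDT metric on affine classes.
arXiv:2611.40043 (2026)

\bibitem{tarski}
Tarski, A.:
Remarks on the degree of equivalence of polygons (in Polish).
Parametr \textbf{2}, 310--314 (1932)

\bibitem{walther}
Walther, G.:
On a conjecture concerning a theorem of Cram\'er and Wold.
J. Multivariate Anal. \textbf{63}, 313--319 (1997).
Addendum: \textbf{67}, 431 (1998)

\end{thebibliography}

\end{document}
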